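# Distributional Learning of Substitutable Tree Languages without a Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Kasprzik and Yoshinaka that substitutable simple context-free tree grammars are efficiently identifiable in the limit from positive data. The learner is unchanged, but the normal form theorem on which its analysis rested is no longer needed. The learner's binary rules already simulate rules of any length, and erasing and chain rules become harmless once each congruence class is represented by a smallest member. As a by-product, the number of examples needed is linear in the number of rules of the target, however long those rules are.

## 1 Introduction

*Distributional learning* infers a grammar by observing which substructures occur in which environments. Its basic result is due to Clark and Eyraud [3]: context-free string languages are efficiently identifiable from positive data if they are *substitutable*, that is, if substrings that share one context share all their contexts.

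Kasprzik and Yoshinaka [9] carried this result over to *simple context-free tree grammars* (SCFTGs) of bounded rank. Their proof maps each rule of the target to a single rule of the conjecture, so the target must first be brought into a Chomsky-style normal form. This means binarizing long rules without raising the rank, removing erasing rules, removing chain rules, and showing that each step preserves the language. In [9] this normal form theorem is asserted by analogy with related formalisms. To our knowledge, the more general treatments [11, 13, 14] obtain polynomial time only under a bound on the number of nonterminals per rule, so they too need a normalization to cover all SCFTGs of a given rank.

The contribution of this paper is a proof of Theorem 1 of [9] that dispenses with these transformations. It rests on two observations.

- The conjecture simulates a long rule as soon as the two sides of that rule have been seen in a common environment (Lemma 3).
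- Representatives should be chosen for congruence classes rather than for nonterminals. Then both sides of a chain rule have the same representative, and erasing a nonterminal changes no representative (Lemma 4).

The only combinatorial fact needed is that a stub can be cut in two without exceeding the rank bound (Lemma 1).

The soundness invariant and the use of smallest substructures in smallest environments come from [3], and for a target already in normal form our argument reduces to the familiar one. For strings, where cutting poses no problem, targets that are not in normal form have been treated directly before. In particular, Kuriyama [10] handles erasing and chain rules, using a learner that has chain rules of its own. Cuts that control the rank also occur in tree compression [5].

For completeness we also prove Theorem 2 of [9], on learning with membership queries. That proof condenses the method of [2, 12] in the manner of Kanazawa and Yoshinaka [7, 8], and we claim no new idea for it.

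Organization of the paper: Section 2 fixes notation. Section 3 proves two facts about decompositions and then the two learning theorems. Section 4 concludes.

## 2 Preliminaries

### 2.1 Trees and Substitutions

Fix a number $r$. All symbols, terminal or nonterminal, have rank at most $r$, and the degrees of polynomials may depend on $r$.

A *stub* of *rank* $m$ over a ranked alphabet is a tree in which $m$ leaves carry the variables $x_1,\dots,x_m$ instead of symbols. As in [9], stubs are *non-permuting*: the variables occur in this order from left to right. We may therefore write every variable as $x$. *Trees* are the stubs of rank 0.

The *size* of a stub is the number of its nodes that carry symbols. The only stub of size 0 is $x$. The stubs of size 1 have the form $f(x,\dots,x)$, and we identify such a stub with the symbol $f$.

To *substitute* a stub $s$ of rank $m$ for a node with $m$ children is to put $s$ in the place of that node, attaching the $i$th child at the $i$th variable of $s$. Substitution is associative, and substitutions at different nodes commute. We write $s_1\circ_i s_2$ for the result of replacing the $i$th variable of $s_1$ by $s_2$.

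### 2.2 Simple Context-Free Tree Grammars

**Definition 1.** An *$r$-SCFTG* $G=\langle\Sigma,N,I,P\rangle$ consists of ranked alphabets $\Sigma$ of terminals and $N$ of nonterminals, a set $I\subseteq N$ of initial symbols of rank 0, and a finite set $P$ of rules $A\to u$. Here $A\in N$, and $u$ is any stub over $\Sigma\cup N$ of the same rank as $A$.

A derivation step $\Rightarrow$ substitutes $u$ for a node labelled $A$. We let $\mathcal L_A$ be the set of stubs $w$ over $\Sigma$ with $A\Rightarrow^* w$, and $\mathcal L(G)=\bigcup_{A\in I}\mathcal L_A$. The grammar is *normal* if every right-hand side is a terminal or has the form $B\circ_i C$ with $B,C\in N$.

In general, *erasing* rules $A\to x$ and *chain* rules $A\to B$ are allowed.

Let $B_1,\dots,B_k$ be the labels of the nonterminal nodes of $u$ in preorder, and let $u\langle w_1,\dots,w_k\rangle$ be the result of substituting $w_j$ for the $j$th of these nodes. Since rules neither copy nor delete subtrees, these nodes are rewritten independently. Thus a derivation of $w\in\mathcal L_A$ amounts to a rule $A\to u$ together with shorter derivations of stubs $w_j$ such that

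$$w=u\langle w_1,\dots,w_k\rangle,\qquad w_j\in\mathcal L_{B_j}. \tag{1}$$

*Remark.* It is well known that permuting rules would add no languages (cf. [4, Lemma 22]). Give each nonterminal $A$ a copy $A^\pi$ for every order $\pi$ of its variables. In each rule $A\to u$, choose copies for the nonterminal nodes in all possible ways, and reorder the children of those nodes accordingly. If the variables now appear in the order $\pi$, renumber them and assign the rule to $A^\pi$. By induction on (1), $A^\pi$ generates, up to renumbering, the members of $\mathcal L_A$ with variable order $\pi$. As in [9], rule counts refer to non-permuting grammars.

## 3 Distributional Learning of Simple Context-Free Tree Grammars

### 3.1 Decomposition of Trees

**Definition 2.** An *environment* $e$ of rank $m$ is a tree with exactly one node labelled by a special symbol $\#_m$ of rank $m$, and with all other labels in $\Sigma$. For a stub $s$ of rank $m$ over $\Sigma$, the tree $e\odot s$ results from substituting $s$ for that node. For a set $D$ of trees, $Sub(D)$ and $Env(D)$ are the sets of stubs $s$ and environments $e$ of rank at most $r$ that occur in some decomposition $e\odot s\in D$.

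The set $Sub(D)$ is *closed under factors*: if it contains $s_1\circ_i s_2$, and $s_1,s_2$ have rank at most $r$, then it contains both. Indeed, either factor can be moved into the environment.

From a target grammar $G$ we always discard the nonterminals that occur in no derivation of a tree of $\mathcal L(G)$ from an initial symbol, along with the rules that mention them. This changes neither $\mathcal L(G)$ nor the remaining sets $\mathcal L_A$. Leaving one occurrence of $A$ unexpanded in such a derivation shows that

$$\mathcal L_A\neq\emptyset\quad\text{and}\quad e\odot\mathcal L_A\subseteq\mathcal L(G)\ \text{ for some environment } e. \tag{2}$$

**Lemma 1.** *Every stub $v$ of rank at most $r$ and size at least 2 can be written as $v_1\circ_i v_2$, where $v_1$ and $v_2$ have rank at most $r$ and positive size.*

*Proof.* We cut $v$ above a symbol node other than the root. The lower part $v_2$ never has more variables than $v$. If the cut can be chosen so that $v_2$ contains a variable, the same holds for the upper part $v_1$. Otherwise all variables of $v$ are children of the root, and we cut above a child that is not a variable. Then all variables of $v_1$ are children of the root, so there are at most $r$ of them. □

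**Lemma 2.** *For finite $D$, the sets $Sub(D)$ and $Env(D)$ are computable in polynomial time. Given a normal $r$-SCFTG $G$ and a tree $t$, one can decide in polynomial time whether $t\in\mathcal L(G)$.*

*Proof.* A decomposition $t=e\odot s$ of rank $m$ is determined by $m+1$ nodes of $t$, namely the positions of the root and the variables of $s$. This gives the first claim.

For the second, consider the polynomially many pairs in $N\times Sub(\{t\})$. Among them, mark $(A,a)$ whenever $A\to a$ is a terminal rule. Then repeatedly mark $(A,w_1\circ_i w_2)$ whenever $A\to B\circ_i C$ is a rule and $(B,w_1)$, $(C,w_2)$ are marked. By (1) and closure under factors, a pair $(A,w)$ gets marked exactly if $w\in\mathcal L_A$. □

### 3.2 Substitutable Simple Context-Free Tree Languages

A learner reads an enumeration $t_1,t_2,\dots$ of a language $L$ and outputs a grammar after each example. It *identifies $L$ in the limit* [6] if, on every enumeration, its output is eventually one fixed grammar for $L$. The amount of data it needs is measured by a *characteristic set* (cf. [1]), a subset of $L$ such that every conjecture built from a sample containing it is correct.

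An environment $e$ *accepts* $s$ if $e\odot s\in L$. For stubs $s,s'$ over $\Sigma$ of the same rank at most $r$, and a set $D$ of trees, we write

- $s\equiv s'$ if the same environments accept $s$ and $s'$;
- $s\sim_D s'$ if $e\odot s,\ e\odot s'\in D$ for some $e$.

Note that $s\sim_D s$ for all $s\in Sub(D)$. The equivalence $\equiv$ is a *congruence*: substituting equivalent stubs for a node of a stub gives equivalent results. This is because the rest of that stub, placed in any environment, forms an environment of the node.

**Definition 3.** $L$ is *$r$-substitutable* if $s\sim_L s'$ implies $s\equiv s'$.

Fix a target $r$-SCFTG $G_*=\langle\Sigma,N,I,P\rangle$, not necessarily normal, whose language $L$ is $r$-substitutable.

For finite $D\subseteq L$, the grammar $\mathcal G_D$ has a nonterminal $[\![s]\!]$, of the rank of $s$, for each $s\in Sub(D)$. Its initial symbols are the $[\![t]\!]$ with $t\in D$. For a stub $v$ over $\Sigma$ and these nonterminals, let $\bar v$ be the result of substituting $s$ for every node labelled $[\![s]\!]$. The rules of $\mathcal G_D$ are all

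$$[\![s]\!]\to v\quad\text{such that } s\sim_D\bar v \text{ and $v$ is a terminal or has the form } [\![s_1]\!]\circ_i[\![s_2]\!].$$

These are the rules of Types I and II in [9], and Algorithm 1 is the learner given there.

> **Algorithm 1.** Learning $r$-substitutable SCFTGs
>
> Start with a grammar $\hat G$ for the empty language.
> For $n=1,2,\dots$:
> 1. Read $t_n$.
> 2. If $t_n\notin\mathcal L(\hat G)$, replace $\hat G$ by $\mathcal G_{\{t_1,\dots,t_n\}}$.
> 3. Output $\hat G$.

Part (b) of the next lemma says that the restriction to short right-hand sides costs almost nothing.

**Lemma 3.** *Let $s\in Sub(D)$, and let $v$ be a stub over the symbols of $\mathcal G_D$.*

*(a) If $[\![s]\!]\Rightarrow^* v$, then $s\equiv\bar v$.*

*(b) If $s\sim_D\bar v$, and $v$ is neither $x$ nor a single nonterminal, then $[\![s]\!]\Rightarrow^* v$.*

*Proof.* (a) By substitutability, each rule $[\![s']\!]\to v'$ satisfies $s'\equiv\bar v'$. Since $\equiv$ is a congruence, no derivation step changes the class of $\bar v$.

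(b) We use induction on the size of $v$. If $v$ is a terminal, then $[\![s]\!]\to v$ is a rule. Otherwise write $v=v_1\circ_i v_2$ by Lemma 1. Then $s\sim_D\bar v_1\circ_i\bar v_2$, and both factors lie in $Sub(D)$, so $[\![s]\!]\to[\![\bar v_1]\!]\circ_i[\![\bar v_2]\!]$ is a rule. Each $v_j$ either is the nonterminal $[\![\bar v_j]\!]$ or, as $\bar v_j\sim_D\bar v_j$, is derivable from it by induction. □

Next we give the characteristic set. By (2) and substitutability, each $\mathcal L_A$ lies in a single $\equiv$-class $C_A$. For each of these classes, fix a smallest member and a smallest environment accepting its members. Call them $s_A$ and $e_A$. They depend only on the class, so

$$C_A=C_B\ \text{ implies }\ s_A=s_B,\qquad\qquad x\in\mathcal L_A\ \text{ implies }\ s_A=x. \tag{3}$$

For a rule $A\to u$ with nonterminal nodes $B_1,\dots,B_k$, put $\tilde u=u\langle s_{B_1},\dots,s_{B_k}\rangle$. By congruence, $\tilde u$ is equivalent to a stub of the form (1), so $\tilde u\in C_A$. Hence

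$$D_*=\{\,e_A\odot s_A,\ \ e_A\odot\tilde u\ \mid\ A\to u\in P\,\}$$

is a subset of $L$ with at most $2|P|$ elements.

*Example 1.* Let $r=1$, and let $L$ consist of the trees over unary $a,b$ and nullary $c$ that have equally many $a$'s and $b$'s. Whether a given environment accepts a stub depends only on the stub's surplus of $a$'s over $b$'s, and exactly one surplus is accepted. So $L$ is 1-substitutable. It is generated from $A$ by

$$A\to B(c),\qquad B\to x,\qquad B\to a(B(b(B(x)))),\qquad B\to b(B(a(B(x)))).$$

None of these rules is in normal form. We have $s_A=c$, $e_A=\#_0$, $s_B=x$ and $e_B=\#_1(c)$, which gives $D_*=\{c,\ a(b(c)),\ b(a(c))\}$.

**Lemma 4.** *For every finite $D\subseteq L$ we have $D\subseteq\mathcal L(\mathcal G_D)\subseteq L$. If $D_*\subseteq D$, then $\mathcal L(\mathcal G_D)=L$.*

*Proof.* Let $t\in D$. By Lemma 3, $[\![t]\!]$ derives $t$, and every tree over $\Sigma$ that it derives is equivalent to $t$ and hence accepted by $\#_0$. This proves the first claim.

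Now let $D_*\subseteq D$. Then every $[\![s_A]\!]$ is a nonterminal of $\mathcal G_D$. It is initial if $A\in I$, because then $e_A=\#_0$. So it suffices to show that

$$[\![s_A]\!]\Rightarrow^* w\qquad\text{for all } A\in N \text{ and } w\in\mathcal L_A\setminus\{x\}.$$

We use induction on the length of the derivation of $w$ in $G_*$. Write $w=u\langle w_1,\dots,w_k\rangle$ as in (1), and put

$$v=u\langle v_1,\dots,v_k\rangle,\qquad v_j=\begin{cases}x&\text{if } w_j=x,\\ [\![s_{B_j}]\!]&\text{otherwise.}\end{cases}$$

By the induction hypothesis $v\Rightarrow^* w$, and in particular $v\ne x$. By (3) we have $\bar v_j=s_{B_j}$ in both cases, so $\bar v=\tilde u\sim_D s_A$.

If $v$ is a single nonterminal $[\![s_{B_j}]\!]$, then $s_{B_j}=\tilde u\in C_A$, so $v=[\![s_A]\!]$ by (3). Otherwise Lemma 3(b) applies. Either way, $[\![s_A]\!]\Rightarrow^* v\Rightarrow^* w$. □

**Theorem 1.** *Algorithm 1 identifies the language of every $r$-substitutable SCFTG $G_*=\langle\Sigma,N,I,P\rangle$ in the limit from positive data. Each update takes time polynomial in the size of the data, and there is a characteristic set of at most $2|P|$ examples.*

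*Proof.* The grammar $\mathcal G_D$ is normal and has polynomially many candidate rules, each of which is tested by a scan of $Env(D)$. So Lemma 2 gives the time bound.

By Lemma 4, $D_*$ is a characteristic set. By the same lemma, the conjecture always generates a subset of $L$ that contains all examples read so far. A correct conjecture is never replaced. If the conjecture is still incorrect after $D_*$ has been read, then a tree that it misses is yet to come, and the resulting replacement is correct. □

Two remarks on the data. First, the examples are small. A tree whose derivation uses the rule $A\to u$ has the form $e\odot u\langle w_1,\dots,w_k\rangle$, where $e$ accepts the members of $C_A$ and $w_j\in C_{B_j}$. Since size is additive, it is at least as large as both examples for that rule.

Second, if only the number of examples matters, $|P|$ suffice, because Lemma 4 uses the minimality of the $s_A$ only through (3). Choose the representatives one at a time, beginning with an erasing rule if there is one. At each step take a rule $A\to u$ such that $C_A$ has no representative yet but the classes of all nonterminals in $u$ do, and set $s_A=\tilde u$. As long as some class lacks a representative, such a rule exists, since every $\mathcal L_A$ is nonempty. Then (3) holds, and each tree $e_A\odot s_A$ is already an example of the second kind in $D_*$.

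### 3.3 Finite Environment Property

Now the learner may also ask whether a tree belongs to the target language $L$, which need not be substitutable. Fix $p\ge1$. For a nonempty set $F$ of environments of equal rank at most $r$, let

$$M(F)=\{\,s\mid F\odot s\subseteq L\,\}.$$

Note that $M(F)\subseteq Sub(L)$ and $M(\{\#_0\})=L$.

**Definition 4.** A normal $r$-SCFTG for $L$ has the *$p$-Finite Environment Property* ($p$-FEP) if each nonterminal $A$ satisfies $\mathcal L_A=M(F_A)$ for some set $F_A$ of at most $p$ environments.

This is a property of the grammar rather than of its language. Normality is part of the hypothesis here, as it is under the standing convention of [9].

For finite sets $E$ of environments and $S$ of stubs, the grammar $\mathcal G(E,S)$ has a nonterminal $[\![F]\!]$ for each nonempty $F\subseteq E$ consisting of at most $p$ environments of equal rank. Its initial symbol is $[\![\{\#_0\}]\!]$. Its rules, with matching ranks, are

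- $[\![F]\!]\to a$ if $a\in\Sigma$ and $a\in M(F)$;
- $[\![F]\!]\to[\![F_1]\!]\circ_i[\![F_2]\!]$ if $(M(F_1)\cap S)\circ_i(M(F_2)\cap S)\subseteq M(F)$.

> **Algorithm 2.** Learning SCFTGs with the $p$-FEP
>
> Start with $E=\emptyset$ and a grammar $\hat G$ for the empty language.
> For $n=1,2,\dots$:
> 1. Read $t_n$ and let $D=\{t_1,\dots,t_n\}$.
> 2. If $D\not\subseteq\mathcal L(\hat G)$, *reset* $E$ to $Env(D)$.
> 3. Output $\hat G=\mathcal G(E,Sub(D))$.

**Theorem 2.** *Algorithm 2 identifies the language of every $r$-SCFTG with the $p$-FEP in the limit from positive data and membership queries. For fixed $r$ and $p$, each update takes polynomial time.*

*Proof.* There are polynomially many candidate rules, each tested by polynomially many queries, so Lemma 2 gives the time bound.

Since $\mathcal L_A\ne\emptyset$, we have $F_A\subseteq Env(L)$. So some $p|N|$ or fewer examples exhibit all the sets $F_A$. Suppose that a reset occurs after these examples have been read. For each target rule $A\to B\circ_i C$ we have $M(F_B)\circ_i M(F_C)\subseteq\mathcal L_A$. Hence, whatever $S$ is, every $[\![F]\!]$ with $\mathcal L_A\subseteq M(F)$ has the rule $[\![F]\!]\to[\![F_B]\!]\circ_i[\![F_C]\!]$, and likewise all terminal rules of $A$. This applies to $F=F_A$, and to $F=\{\#_0\}$ if $A$ is initial. From then on every conjecture generates all of $L$, and no further reset occurs.

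So there is a last reset. After it the nonterminals are fixed and rules can only disappear, so the conjectures converge to a grammar $\hat G$. As there is no further reset, $L\subseteq\mathcal L(\hat G)$. Every member of every $M(F)$ eventually enters $Sub(D)$, so each binary rule of $\hat G$ satisfies $M(F_1)\circ_i M(F_2)\subseteq M(F)$. By induction on (1), $[\![F]\!]$ generates only members of $M(F)$. Taking $F=\{\#_0\}$ gives $\mathcal L(\hat G)\subseteq L$. □

The proof also yields the data bounds noted in [9]: at most $p|N|$ examples supply the environments, and two examples suffice to remove any one rule that violates $M(F_1)\circ_i M(F_2)\subseteq M(F)$.

Nonemptiness of $F$ serves only to ensure that all members of $M(F)$ are eventually tested, a fact on which [9] relies as well. To admit $F=\emptyset$, add to $S$ in round $n$ the first $n$ stubs of rank at most $r$ in order of size. The proof is otherwise unchanged.

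## 4 Conclusion

We have shown that the learner of Kasprzik and Yoshinaka for substitutable tree languages can be analysed on the target grammar as it is given. Cutting a stub in two and choosing one representative per congruence class replace the normal form theorem. The resulting bound on the number of examples does not depend on the length of the rules.

Apart from the time bounds, Lemma 1 is the only step that depends on the shape of trees rather than on general properties of substitution. It is therefore the statement to look for when carrying the argument over to other context-free formalisms.
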